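# Straight-Through Masks Make Differentiable Causal Discovery Inconsistent

Claude

*Autonomous unpublished manuscript*

## Abstract

Several methods learn a causal graph by placing a random binary mask on the inputs of neural networks and training the mask with the straight-through Gumbel gradient. For DCDI, which applies this idea to interventional data, the maximizer of the score is known to be correct. We ask whether the gradient used to search for it follows the score. We show that training obeys a conservation law, by which the fate of an edge depends on the slope of the network at the masked input. This slope need not reflect the likelihood that the edge contributes. For every DAG, there are infinite data with an intervention on each node on which the score identifies the DAG, yet almost every stochastic gradient run with bounded weights deletes all edges, whatever the architecture. The gradient can also reverse an edge that the exact gradient recovers, and it has the wrong sign for about 20% of mechanisms drawn from a standard Gaussian process. Moving the mask inside the network restores the correct sign for exponential-family conditionals.

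## 1 Introduction

A causal graph tells a scientist which variables will respond to an action. Searching over directed acyclic graphs (DAGs) is hard, and since the work of Zheng et al. [2] it has become common to replace the search with gradient-based optimization. Such a method needs both a score that prefers the right graph and an update rule that follows the score.

Brouillard et al. [1] supplied the score for interventional data. Their method, DCDI, uses a penalized likelihood whose exact maximizers lie in the correct interventional equivalence class. To optimize it, they draw the adjacency matrix at random, multiply the network inputs by it, and differentiate through the draw with the straight-through Gumbel estimator [5]. They acknowledge that this estimator is biased. They favor it over a continuous mask, whose shrinkage can be undone by enlarging the first-layer weights, on the grounds that a binary mask leaves no room for such compensation.

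In this work, we ask: **what does the straight-through gradient of an edge measure when the networks are trained along with the mask?** Binary masks remove the rescaling symmetry from the objective, but it survives in the backward pass. As a result, samples in which an edge is present contribute nothing to its mean gradient once the weights have adapted. What remains is a derivative at a point where the input has been erased.

### 1.1 Contributions

- We prove a conservation law linking each edge logit to the norm of its first-layer weights, and deduce a criterion under which training deletes the edge (Thm. 1 & 2 in Section 3.1).
- We characterize the edges whose gradient vanishes for every architecture, and obtain inconsistency for every nonempty DAG (Thm. 3 in Section 3.2).
- We show that the estimator can reverse an edge that the exact gradient recovers (Thm. 4 in Section 3.3). We also show that networks with identical, optimal likelihoods can lead to different graphs, chosen almost at will (Thm. 5 in Section 3.4).
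- We give a universal architecture on which the sign is always right at stationary weights (Section 3.5), and compute how often it is wrong under input masking for Gaussian process mechanisms (Thm. 7 in Section 4).

## 2 Background and related work

### 2.1 Definitions

**The score.** Let $X=(X_1,\dots,X_d)$ have causal DAG $\mathcal G^*$. Write $\pi_j^{\mathcal G}$ for the parents of $j$ in a DAG $\mathcal G$. Let $p^{(1)},\dots,p^{(K)}$ be the positive densities of $X$ under interventions with known targets $I_1=\emptyset,I_2,\dots,I_K$. An intervention is *perfect* if the new conditional of each target ignores its parents.

Draw $k$ uniformly and $X\sim p^{(k)}$. Set $E_j=k$ if $j\in I_k$, and $E_j=1$ otherwise. For a mask $M$ with columns $M_j$ and zero diagonal, define

$$\ell=K\sum_{j=1}^d\log\tilde f\big(X_j;\mathrm{NN}(M_j\odot X;\phi_j^{(E_j)})\big),\qquad J(M,\phi)=\mathbb E_{k,X}\,\ell .$$

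The *head* $\tilde f$ is a parametric density, such as a Gaussian or a normalizing flow. The score of [1] is $\mathcal S(\mathcal G)=\sup_\phi J(M^{\mathcal G},\phi)-\lambda|\mathcal G|$, where $M^{\mathcal G}$ is the adjacency matrix and $\lambda>0$.

**The relaxation.** For $i\ne j$, let $M_{ij}=\mathbb 1\{\alpha_{ij}+L_{ij}>0\}$, with independent standard logistic variables $L_{ij}$. The edge probability is $\theta_{ij}=\sigma(\alpha_{ij})$, where $\sigma$ is the sigmoid. DCDI seeks to maximize

$$\mathbb E_M J(M,\phi)-\lambda\sum_{i\ne j}\theta_{ij}-\gamma h-\tfrac\mu2h^2,\qquad h=\operatorname{Tr}e^{\theta}-d .$$

The multipliers $\gamma,\mu\ge0$ change during training. Unless stated otherwise, their schedule is arbitrary. The exact derivative in $\alpha_{ij}$ is $\sigma'(\alpha_{ij})(\Delta_{ij}-\lambda-\kappa_{ij})$, where

$$\Delta_{ij}=\mathbb E[\ell\mid M_{ij}=1]-\mathbb E[\ell\mid M_{ij}=0],\qquad \kappa_{ij}=(\gamma+\mu h)\frac{\partial h}{\partial\theta_{ij}}\ge0 .$$

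We call $\Delta_{ij}$ the *gain* of the edge.

**Training.** Let $D_{ij}=\partial\ell/\partial M_{ij}$, evaluated at the binary mask. The straight-through update is

$$\phi\leftarrow\phi+\eta_n\nabla_\phi\ell,\qquad \alpha_{ij}\leftarrow\alpha_{ij}+\eta_n\big[\sigma'(\alpha_{ij}+L_{ij})D_{ij}-\sigma'(\alpha_{ij})(\lambda+\kappa_{ij})\big].\tag{1}$$

We study three versions of it.

- *SGD* averages (1) over a fresh minibatch of $(k,X,L)$, with deterministic steps satisfying $\sum\eta_n=\infty$ and $\sum\eta_n^2<\infty$.
- The *mean flow* is the differential equation given by the expected update.
- The *profiled flow* moves $\alpha$ in the same way, but keeps $\phi$ at a maximizer of $\mathbb E_MJ$, as in the definition of the relaxed score in [1].

The weights are *stationary* if $\mathbb E\nabla_\phi\ell=0$.

### 2.2 Straight-through estimators

**Bias** has been recognized from the start: Bengio et al. [6] note that even the sign is not guaranteed in deep networks. Shekhovtsov [8] analyzes the bias and variance of the Gumbel variants for a fixed loss. Quadratic losses are a favorable case, on which the DARN estimator [7] is exact. Le and Ngo [9] give a fixed objective on which a straight-through step goes the wrong way. Yin et al. [10] prove descent and instability results for a two-layer network with quantized activations. Our question concerns a mask whose loss is itself being learned, and our general results do not depend on the architecture.

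**Symmetry arguments** supply two of our ingredients. The identity expressing a gate derivative as weight times gradient is standard in pruning [11], and rescaling symmetries are known to yield conserved quantities for gradient flow [12, 13]. Our law is a counterpart for a Bernoulli gate, whose dynamics are not a gradient flow. The obstruction in Section 3.2 is related to the failure of sliced inverse regression on symmetric dependence [14].

### 2.3 Analyses of continuous structure learning

Ng et al. [15] study convergence of the constrained formulation, and Deng et al. [16] prove global convergence for bivariate linear models. Known inconsistency results concern the objective, through the $\ell_1$ penalty [17] or a misspecified likelihood [18]. Schwabe et al. [19] show how asymmetric marginals steer bivariate categorical learners. ENCO [20] has convergence guarantees and uses likelihood differences, so our negative results do not apply to it.

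Straight-through masks predate DCDI [3] and remain in use [4]. To our knowledge, they have not been shown to defeat a correctly specified score that identifies the graph.

## 3 What the straight-through gradient measures

In this section, we isolate the part of the gradient that decides whether an edge survives and compare it with the gain. Two assumptions are in force throughout. At the kinks of an activation, derivatives are those returned by backpropagation.

**Assumption 1 (Product structure).** For each $i\neq j$ there is a block $w_{ij}$ of $\phi$ such that $\ell$ depends on $(M_{ij},w_{ij})$ only through $M_{ij}w_{ij}$.

**Assumption 2 (Moments).** $X$ has finite variance, and $\mathbb E\|\nabla_{(M,\phi)}\ell\|^2$ is bounded over binary $M$ and bounded sets of $\phi$.

Assumption 1 holds whenever the networks begin with an affine layer. Then $w_{ij}$ collects the first-layer weights attached to input $i$ in the networks of node $j$.

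### 3.1 A conservation law

Define the *off-slope* and the *on-slope* of an edge by

$$s^0_{ij}=\mathbb E[D_{ij}\mid M_{ij}=0],\qquad s^1_{ij}=\mathbb E[D_{ij}\mid M_{ij}=1].$$

We also need three functions of a logit:

$$r(\alpha)=\int_0^\infty\sigma'(z)\frac{\sigma'(\alpha+z)}{\sigma'(\alpha)}dz,\qquad \Psi(\alpha)=\int_0^\alpha\frac{1+e^a}{r(-a)}da,\qquad \omega(\alpha)=\frac{\sigma(\alpha)}{r(-\alpha)} .$$

The function $r$ is decreasing, with $r(0)=1/3$ and $r\ge r_\infty:=\log2-\frac12$. The function $\Psi$ is an increasing bijection of $\mathbb R$ (Lemma 8).

**Theorem 1 (Conservation law).** *Fix an edge and drop its indices.*

*(a) The mean straight-through gradient of the likelihood is $\sigma'(\alpha)\,[r(\alpha)s^0+r(-\alpha)s^1]$. At stationary weights, $s^1=0$.*

*(b) Along the mean flow,*

$$\frac{d}{dt}\Big[\Psi(\alpha)-\tfrac12\|w\|^2\Big]=\omega(\alpha)\big[r(\alpha)s^0-\lambda-\kappa\big].\tag{2}$$

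*Proof idea.* Scaling the mask has the same effect as scaling $w$. The on-slope therefore drives both $\alpha$ and $\|w\|^2$, and $\Psi$ is the change of variable that makes the two contributions cancel. □

Thus the on-slope can raise the logit only by making the weights grow. The next result turns this into a statement about whole runs.

**Theorem 2 (Deletion).** *Consider an edge for which, as training proceeds,*

$$\limsup\ r(\alpha_{ij})\,s^0_{ij}<\lambda.\tag{3}$$

*(a) For SGD, $\theta_{ij}\to0$ almost surely on the event that (3) holds and the weights $\phi$ stay bounded.*

*(b) For the mean flow, (3) implies $\theta_{ij}\to0$ with no bound on the weights, provided that all edge probabilities are eventually monotone and each $J(M,\cdot)$ is bounded above and $C^1$ with gradient $\mathbb E_{k,X}\nabla_\phi\ell$.*

*Proof idea.* For (a), a concave function of the quantity in (2) decreases up to summable noise. For (b), keeping the edge would force $\|w\|^2$ to grow at least like $t/\log t$. By Hardy's inequality, this would take an infinite increase in likelihood. □

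Part (b) is included because weights may diverge as a network learns to distinguish a masked input from an input near zero.

### 3.2 Edges with no gradient

Call the pair $i\to j$ *blind* if $\mathbb E[X_i\mid X_{-i},E_j]=0$ almost surely, where $X_{-i}$ collects the other variables. This is a property of the data alone.

**Theorem 3 (Inconsistency for every DAG).** *Let the data have Lebesgue densities.*

*(a) We have $s^0_{ij}=0$ for all networks, heads and parameter values if and only if $i\to j$ is blind.*

*(b) Fix a DAG $\mathcal G^*$ and a Lipschitz, non-affine activation. There is a ground truth with graph $\mathcal G^*$ and one perfect intervention per node with the following properties.*

1. *It is represented exactly by Gaussian conditionals whose scales are computed by one-hidden-layer networks with this activation.*
2. *For every positive density model that represents it, $\mathcal G^*$ is the unique maximizer of $\mathcal S$ for all small $\lambda$.*
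3. *Every pair is blind. Hence, for every model, initialization and $\lambda>0$, training converges to the empty graph in both settings of Theorem 2.*

*Proof idea.* When the edge is off, $D_{ij}$ equals $X_i$ times a quantity computed without $X_i$. For (b), let the parents act on the noise scale through an even function. □

Blind edges can be arbitrarily strong. If $X_1$ is symmetric and $X_2=X_1^2+\text{noise}$, then $1\to2$ is blind as long as the interventions preserve the symmetry. A more expressive head, such as a flow, does not help.

Changing the temperature does not help either. Any estimator that multiplies $D_{ij}$ by a nonnegative function of $(\alpha_{ij},L_{ij})$ has a mean that is a nonnegative combination of $s^0_{ij}$ and $s^1_{ij}$. At stationary weights, this mean is zero on blind edges and nonpositive whenever $s^0_{ij}<0$. This covers all temperatures, the plain straight-through estimator and DARN.

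### 3.3 Edges with a gradient of the wrong sign

Blindness is an exact cancellation, but failure can also result from a strict inequality. Consider

$$X_1\sim\mathcal N(0,1),\qquad X_2=g(X_1)+\tau N,\qquad N\sim\mathcal N(0,1),\tag{4}$$

together with one perfect intervention that draws $X_2\sim\mathcal N(0,\tau^2)$. We use Gaussian heads, each with a network for the mean and a learned constant variance. Let $C=\mathbb E[X_1g(X_1)]$. If the observational model of node 2 has mean $\hat g$ and variance $v$, then, for any architecture,

$$s^0_{12}=C\,\hat g'(0)/v.\tag{5}$$

The gradient thus compares the overall trend of the mechanism with its fitted slope at zero. Let $\bar g(y)=\mathbb E[X_1\mid X_2=y]$, computed on the two environments pooled.

**Theorem 4 (Reversal).** *Let $g$ be odd and $C^1$, with $\mathbb Eg(X_1)^2<\infty$ and $C\,g'(0)<0$. Suppose the mean networks are $C^1$ and can represent $g$, $\bar g$ and $0$. Let the multipliers be bounded, with $\gamma\ge1$ eventually. For every sufficiently large $\tau$, and then every sufficiently small $\lambda$:*

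*(a) The graph $1\to2$ is the unique maximizer of $\mathcal S$.*

*(b) With the exact gradient, the profiled flow converges to $1\to2$ from every initialization with $\alpha_{12}\ge\alpha_{21}$.*

*(c) With the straight-through gradient, it converges to $2\to1$ from every initialization.*

*Proof idea.* At the optimal weights, the true edge has the larger gain. By (5) its off-slope is negative, while that of the reversed edge is positive. □

An example is $g(x)=x-\sin2x$, for which $C=1-2e^{-2}$ and $g'(0)=-1$. Large $\tau$ is needed only to keep the reversed edge, since the true edge is deleted for every $\tau$. Part (b) rules out non-convexity as the cause, and part (c) applies even when training starts arbitrarily close to the truth.

### 3.4 A perfect fit does not determine the graph

For discrete data, the likelihood places no constraint on the slope at zero. Call a DAG $\mathcal H$ *admissible* if each of its edges $i\to j$ satisfies

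$$\nu_{ij}:=\mathbb E\Big[\big(\mathbb E[X_i\mid X_j,X_S,E_j]-\mathbb E[X_i\mid X_S,E_j]\big)^2\Big]>0,\qquad S=\pi_j^{\mathcal H}\setminus\{i\}.$$

For binary variables, this says that no parent is redundant given the others. The empty graph is always admissible.

**Theorem 5 (Every admissible graph is a limit).** *Let each variable take finitely many nonzero values. Use softmax heads on sufficiently wide one-hidden-layer leaky-ReLU networks. Fix $\lambda$, the initial logits and a bound on the multipliers. For every admissible $\mathcal H$, there are weights $\phi_{\mathcal H}$ that maximize $J(M,\cdot)$ for all binary $M$ simultaneously, and from which the mean flow converges to $\mathcal H$.*

*Proof idea.* On a finite set, the values and gradients of a network can be prescribed independently. We use the values to fit the data and the gradients to select $\mathcal H$. □

All the $\phi_{\mathcal H}$ define the same conditional distributions under every binary mask. The exact gradient would move the logits identically for all of them.

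### 3.5 Moving the mask

These failures arise because the mask is applied before the nonlinearity. Let $\chi_{ij}(m)$ be the expected value of $\ell$ when $M_{ij}$ is set to $m\in[0,1]$. Suppose it can be differentiated under the expectation.

**Proposition 6.** *At stationary weights, if $\chi_{ij}$ is concave, then $s^0_{ij}\ge\Delta_{ij}\ge0$, and $s^0_{ij}=0$ exactly when $\Delta_{ij}=0$. If $\chi_{ij}$ is quadratic, then $s^0_{ij}=2\Delta_{ij}$.*

*Proof.* By Theorem 1, $\chi'(1)=0$. A concave $\chi$ is then nondecreasing, with $\chi'(0)\ge\chi(1)-\chi(0)$, and it is constant if $\Delta=0$. For a quadratic, $\Delta=(\chi'(0)+\chi'(1))/2$. ∎

To obtain concavity, replace the network of node $j$ by

$$z(x,M_j)=\sum_{n}c_n\prod_{i\ne j}\big(b_{ni}+M_{ij}\psi_{ni}(x_i)\big),$$

where the $\psi_{ni}$ are univariate networks. Their final affine layers provide the block $w_{ij}$. Both $1-M_{ij}$ and $M_{ij}\psi(x_i)$ are available as factors. By the Stone–Weierstrass theorem, this architecture can therefore approximate, on compact sets, a separate continuous function for every parent set.

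Since $z$ is affine in each mask entry, $\chi_{ij}$ is concave when $z$ is the natural parameter of an exponential family. It is quadratic when $z$ is a Gaussian mean with constant variance, which includes linear models. In that case, $\frac12\theta_{ij}(1-M_{ij})D_{ij}$ is an unbiased estimate of the exact likelihood gradient at stationary weights.

## 4 Gaussian process mechanisms

Nonlinear benchmarks often draw mechanisms from a Gaussian process with a Gaussian kernel [21]. In model (4), the frequency of the wrong sign can be computed exactly. We fit polynomial means $\hat g(u)=\sum_{n\le P}a_n(wu)^n$ and parameterize each variance by its logarithm. The degree $P$ sets the capacity.

**Theorem 7 (Frequency of the wrong sign).** *Let $g$ be a centered Gaussian process with kernel $e^{-\beta(x-y)^2/2}$. The event $C\,g'(0)<0$ has probability*

$$\frac1\pi\arccos\frac{(1+2\beta)^{3/4}}{(1+\beta)^{3/2}}.\tag{6}$$

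*For almost every $g$ in this event, every $\tau>0$ and all sufficiently large $P$:*

*(a) The graph $1\to2$ is the unique maximizer of $\mathcal S$ for small $\lambda$.*

*(b) At all stationary weights with $w\ne0$ in the observational model of node 2, we have $\Delta_{12}>0>s^0_{12}$.*

*(c) For every $\lambda>0$, almost every SGD run along which $(\phi,\theta)$ converges deletes the edge $1\to2$.*

*Proof idea.* Masking affects only the even part of the fit, so $\hat g'(0)$ tends to $g'(0)$ as $P$ grows. The two factors $C$ and $g'(0)$ in (5) are jointly Gaussian. □

| Length scale $\beta^{-1/2}$ | 2 | 1 | 1/2 | 1/4 | $\to0$ |
|---|---|---|---|---|---|
| Probability (6) | 7.8% | 20.2% | 34.6% | 43.7% | 50% |

The probability does not depend on the noise level. A linear fit never has the wrong sign, by Proposition 6, so the error appears as capacity increases.

## 5 Conclusion

Once the weights adapt, the straight-through gradient of an input mask measures the off-slope, while the score depends on the gain. For a strong edge, the off-slope can be zero, negative or undetermined by the fit. The identification theorems for DCDI remain valid, but they do not transfer to training with this estimator. Estimators based on likelihood differences, and the architecture of Section 3.5, avoid the sign error. It remains open how the conservation law changes under adaptive optimizers.

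## Broader impact

An edge missing from a graph learned in this way should not be taken as evidence that the score rejects it. Comparing the likelihood with and without the edge is a useful check. Our results have the following limits.

- They concern infinite data and the limit of training, without weight decay or early stopping.
- The trajectory results cover SGD and gradient flows, whereas [1] uses RMSprop. The statements about stationary weights hold however those weights are found.
- We report no experiments and do not dispute those of [1].

# Appendix

## A Theory

### A.1 Preliminary lemmas

We write $x_+=\max(x,0)$.

**Lemma 8.** *The function $r$ is decreasing, $r\ge r_\infty$, $r(0)=1/3$, and $r(-\alpha)\le4\alpha_++2$. The function $\Psi$ is an increasing bijection of $\mathbb R$ with $|\Psi''|\le2\Psi'$ and $\Psi'\le11(1+\Psi_+)$. Moreover, $\Psi(\alpha)\ge e^{\alpha/2}$ for large $\alpha$.*

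*Proof.* The function $(\log\sigma')'=1-2\sigma$ is decreasing and lies in $(-1,1)$. So, for $z>0$, the ratio $\sigma'(\alpha+z)/\sigma'(\alpha)$ decreases in $\alpha$ and is at least $e^{-z}$. Substituting $u=\sigma(z)$ gives

$$r\ge\int_{1/2}^1\frac{1-u}{u}du=r_\infty,\qquad r(0)=4\int_{1/2}^1u(1-u)du=\frac13 .$$

For $\alpha\ge0$, the bounds $e^{-|z|}/4\le\sigma'(z)\le e^{-|z|}$ give
$$r(-\alpha)\le4e^\alpha\int_0^\infty e^{-z-|z-\alpha|}dz=4\alpha+2 .$$
For $\alpha\le0$, we have $r(-\alpha)\le1/3$.

It follows that $3\le\Psi'\le2/r_\infty<11$ on $(-\infty,0]$, and $\Psi'\ge e^\alpha/(4\alpha+2)$ on $[0,\infty)$. This gives bijectivity and the growth bound.

Finally, $\Psi'(\alpha)=\sigma(\alpha)\big/\int_0^\infty\sigma'(z)\sigma'(z-\alpha)dz$. The numerator and denominator both have logarithmic derivative in $[-1,1]$, so $|\Psi''|\le2\Psi'$. Integrating gives $\Psi'\le6+2\Psi$ on $[0,\infty)$. ∎

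Let $\mathbb E_n$ denote expectation given the history before step $n$ of SGD.

**Lemma 9.** *Let $\zeta_n$ be determined by the history through step $n$. Almost surely on the event $\sup_n\mathbb E_n\zeta_n^2<\infty$, both $\sum\eta_n^2\zeta_n^2$ and $\sum\eta_n(\zeta_n-\mathbb E_n\zeta_n)$ converge.*

*Proof.* Stop both series just before the first $n$ with $\mathbb E_n\zeta_n^2>B$. The first then has finite expectation, and the second is an $L^2$-bounded martingale. Take the union over integers $B$. ∎

For the next lemma, let $f^{(k)}$ be the model densities for a DAG $\mathcal G$, and put
$$\varepsilon(\mathcal G)=\inf_\phi\sum_kD_{KL}(p^{(k)}\|f^{(k)}).$$
When the entropies are finite, $\mathcal S(\mathcal G)=\text{const}-\varepsilon(\mathcal G)-\lambda|\mathcal G|$.

**Lemma 10.** *Let the $p^{(k)}$ be positive and continuous, with finite entropies. Suppose each true conditional depends on each of its parents, and each node with parents is the sole target of a perfect intervention. Then there is $c>0$, independent of the positive density model, such that $\varepsilon(\mathcal G)\ge c$ whenever $\mathcal G$ lacks an edge of $\mathcal G^*$. In particular, if $\varepsilon(\mathcal G^*)=0$ and $\lambda|\mathcal G^*|<c$, then $\mathcal G^*$ is the unique maximizer of $\mathcal S$.*

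*Proof.* We use the following fact from [1, Appendix A.2]. If two positive densities $p,p'$ have different conditionals of $x_i$ given $x_A$, then $D_{KL}(p\|f)+D_{KL}(p'\|f')$ is bounded away from zero over positive pairs $f,f'$ that share this conditional.

Suppose $\mathcal G$ lacks the true edge $i\to j$, and let $I_k=\{j\}$ be perfect. The ratio $f^{(k)}/f^{(1)}$ does not depend on $x_i$, so these densities share the conditional of $x_i$ given $x_{-i}$. The ratio
$$p^{(k)}/p^{(1)}=p_j^{(k)}(x_j)\big/p_j^{(1)}(x_j\mid x_{\pi_j^{\mathcal G^*}})$$
does depend on $x_i$, so the true conditionals differ. Apply the fact and minimize over the true edges.

Every other competitor strictly contains $\mathcal G^*$ and pays a larger penalty. ∎

### A.2 Proof of Theorem 1

The variable $D$ depends on $L_{ij}$ only through $M_{ij}$. Since $\alpha+L_{ij}$ has density $\sigma'(\cdot-\alpha)$ and $\sigma'$ is even,

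$$\mathbb E[\sigma'(\alpha+L_{ij})D]=s^0\!\int_{-\infty}^0\!\sigma'(z)\sigma'(z-\alpha)dz+s^1\!\int_0^\infty\!\sigma'(z)\sigma'(z-\alpha)dz=\sigma'(\alpha)\big[r(\alpha)s^0+r(-\alpha)s^1\big].$$

Assumption 1 and the chain rule give, for each sample,

$$\langle w,\nabla_w\ell\rangle=M_{ij}D.\tag{7}$$

Taking expectations yields $\langle w,\mathbb E\nabla_w\ell\rangle=\sigma(\alpha)s^1$. This proves (a).

Along the mean flow, the same identity gives $\frac d{dt}\frac12\|w\|^2=\sigma(\alpha)s^1$. Since $\Psi'\sigma'=\omega$ and $\omega(\alpha)r(-\alpha)=\sigma(\alpha)$,

$$\frac d{dt}\Psi(\alpha)=\sigma(\alpha)s^1+\omega(\alpha)\big[r(\alpha)s^0-\lambda-\kappa\big].$$

Subtracting proves (b). ∎

### A.3 Proof of Theorem 2

**Part (a).** Let $a_n$ and $b_n$ be the minibatch averages of $\sigma'(\alpha_n+L_{ij})D-\lambda\sigma'(\alpha_n)$ and of $M_{ij}D$, respectively. By $\kappa\ge0$ and (7),

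$$\alpha_{n+1}\le\alpha_n+\eta_na_n,\qquad\tfrac12\|w_{n+1}\|^2\ge\tfrac12\|w_n\|^2+\eta_nb_n .$$

We work on the event in the statement. By Assumption 2, $\mathbb E_na_n^2$ and $\mathbb E_nb_n^2$ are bounded there. Lemma 9 gives $\sum\eta_n^2a_n^2<\infty$, so eventually $|\eta_na_n|\le1$.

Put $V_n=\Psi(\alpha_n)-\frac12\|w_n\|^2$. Monotonicity of $\Psi$, Taylor's formula and $|\Psi''|\le2\Psi'$ give, for large $n$,

$$V_{n+1}-V_n\le\eta_n\big(\Psi'(\alpha_n)a_n-b_n\big)+e^2\,\Psi'(\alpha_n)\eta_n^2a_n^2 .$$

We have not assumed that $\alpha_n$ is bounded, so $\Psi'(\alpha_n)$ may be large. To control it, define $F(v)=v$ for $v\le0$ and $F(v)=\log(1+v)$ for $v\ge0$. This function is increasing and concave. By Lemma 8,

$$F'(V_n)\Psi'(\alpha_n)\le11\,\frac{1+\Psi(\alpha_n)_+}{1+(V_n)_+}\le11\big(1+\tfrac12\|w_n\|^2\big),$$

which is bounded. Hence $\zeta_n=F'(V_n)(\Psi'(\alpha_n)a_n-b_n)$ has bounded conditional second moments. The computation in Appendix A.2 gives

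$$\mathbb E_n\zeta_n=F'(V_n)\,\omega(\alpha_n)\big[r(\alpha_n)s^0_n-\lambda\big].$$

Combine concavity of $F$, Lemma 9 and (3). There are $\delta>0$ and a convergent series $\sum\xi_n$ such that, for large $n$,

$$F(V_{n+1})-F(V_n)\le-\delta\,\eta_nF'(V_n)\,\omega(\alpha_n)+\xi_n .$$

Therefore $V_n$ has a limit in $[-\infty,\infty)$. If the limit were finite, $\alpha_n$ would be bounded, and $F'(V_n)\omega(\alpha_n)$ would be bounded away from zero. Summing the inequality would then contradict $\sum\eta_n=\infty$. So $V_n\to-\infty$. Since $w_n$ is bounded, $\alpha_n\to-\infty$.

**Part (b).** Let $J^*$ bound every $J(M,\cdot)$ from above, and set $\mathcal L(t)=\mathbb E_M[J^*-J(M,\phi_t)]\ge0$. Define

$$u(t)=\sum_{l\ne m}\Big[\big(\tfrac d{dt}\log\theta_{lm}\big)_++\big(\tfrac d{dt}\log(1-\theta_{lm})\big)_+\Big].$$

Each logarithm is eventually monotone and bounded above, so $u$ is integrable. The probability of each mask has logarithmic derivative at most $u$. Hence
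$$\dot{\mathcal L}\le-\|\dot\phi\|^2+u\mathcal L .$$
By Grönwall's inequality $\mathcal L$ is bounded, and then $\int_0^\infty\|\dot\phi\|^2dt<\infty$. The Cauchy–Schwarz and Hardy inequalities give

$$\|w_t\|^2=O(t),\qquad\int_0^\infty\frac{\|w_t-w_0\|^2}{t^2}dt\le4\int_0^\infty\|\dot w_t\|^2dt<\infty.\tag{8}$$

Suppose $\theta_{ij}\not\to0$. By eventual monotonicity, $\alpha_t$ is bounded below. Integrating (2) and using (3), we find $\delta>0$, $t_1$ and $B$ such that

$$\Psi(\alpha_t)+\delta\int_{t_1}^t\omega(\alpha_s)ds\le B+\tfrac12\|w_t\|^2\qquad(t\ge t_1).\tag{9}$$

Thus $\Psi(\alpha_t)=O(t)$, and Lemma 8 gives $\alpha_t=O(\log t)$. The bound $\omega(\alpha)\ge\sigma(\alpha)/(4\alpha_++2)$ now yields $\omega(\alpha_t)\ge c/\log t$ for large $t$ and some $c>0$. By (9), $\|w_t\|^2\ge c't/\log t$ for large $t$ and some $c'>0$. Since $\int^\infty dt/(t\log t)$ diverges, this contradicts (8). ∎

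### A.4 Proof of Theorem 3

**Part (a).** Given a mask with $M_{ij}=0$, the variable $D_{ij}$ is $X_i$ times a function of $(X_{-i},E_j)$. So blindness implies $s^0_{ij}=0$.

For the converse, fix a value $e$ of $E_j$ and make the other networks of node $j$ constant. Let network $e$ have the identity as its first layer and compute $z=u_i\,a(u_{-\{i,j\}})$. Here $a$ is smooth, with compact support avoiding the coordinate hyperplanes; it is a constant if $d=2$. Use the head $\tilde f(y;z)\propto\rho(y)e^{zb(y)}$, where $\rho$ is a positive density and $b\neq0$ is continuous with compact support.

When $M_{ij}=0$, we have $z=0$. Moreover, $D_{ij}$ vanishes unless all other off-diagonal entries of $M_j$ equal one. So $s^0_{ij}=0$ means

$$\mathbb E\Big[\mathbb 1\{E_j=e\}\,X_i\,a(X_{-\{i,j\}})\Big(b(X_j)-\int b\rho\Big)\Big]=0 .$$

Using two densities $\rho$ with different values of $\int b\rho$ shows that $\mathbb E[\mathbb 1\{E_j=e\}X_i\,a\,b]=0$. Such products $ab$ determine finite signed measures off the hyperplanes, and the hyperplanes have probability zero. Hence $i\to j$ is blind.

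**Part (b).** Let $A$ be the activation. For some $x_0$, the even function $T(x)=A(x_0+x)+A(x_0-x)$ is nonconstant. Otherwise $A$ would be continuous and midpoint-affine, hence affine. Put $\varsigma(z)=1+\log(1+e^z)$, and generate

$$X_j=\varsigma\Big(\sum_{i\in\pi_j^{\mathcal G^*}}T(X_i)\Big)N_j,$$

with independent standard normal $N_j$. The intervention on node $j$ draws $X_j\sim\mathcal N(0,1)$.

Two hidden units per parent represent each conditional, which is property 1. The scales exceed one and grow at most linearly, so all moments and entropies are finite. Each conditional depends on each parent because $\varsigma$ is strictly increasing. Lemma 10 gives property 2.

Finally, each $p^{(k)}$ is even in every coordinate, so every pair is blind. By part (a), condition (3) holds for all edges, and Theorem 2 gives property 3. ∎

### A.5 Proof of Equation (5) and Theorem 4

With the edge off, the observational network of node 2 contributes
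$$\mathbb E_{p^{(1)}}[(X_2-\hat g(0))X_1]\,\hat g'(0)/v=C\hat g'(0)/v$$
to $s^0_{12}$. The interventional network contributes zero, because $X_1$ is then centered and independent of $X_2$. This proves (5).

Part (a) of the theorem follows from Lemma 10.

**Optimal weights.** The observational mean of node 2 minimizes

$$\theta_{12}\,\mathbb E(X_2-\hat g(X_1))^2+(1-\theta_{12})\,\mathbb E(X_2-\hat g(0))^2,\tag{10}$$

and the optimal variance is the minimum value. Since $g(0)=0=\mathbb EX_2$, the function $g$ minimizes both terms. By continuity, every maximizer has $\hat g=g$.

In the same way, the interventional mean is $0$. The mean of node 1 is $\bar g$, which is odd because the data are invariant under $X\mapsto-X$. All three means are conditional expectations, so the on-slopes vanish.

Let $q=\mathbb Eg(X_1)^2/(\tau^2+\mathbb Eg(X_1)^2)$, and let $R=\mathbb E\bar g(X_2)^2$ under the pooled distribution. The optimal variances are
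$$v_2=(\tau^2+\mathbb Eg(X_1)^2)(1-\theta_{12}q),\qquad v_1=1-\theta_{21}R .$$
The network of node 1 is used in both environments. Therefore

$$\Delta_{12}=\frac{q/2}{1-\theta_{12}q},\qquad\Delta_{21}=\frac{R}{1-\theta_{21}R},\qquad s^0_{12}=\frac{Cg'(0)}{v_2},\qquad s^0_{21}=\frac{C\bar g'(0)}{v_1}.$$

Let $\varphi$ be the $\mathcal N(0,\tau^2)$ density. Put $p(y)=\mathbb E\varphi(y-g(X_1))$ and $U(y)=\mathbb E[X_1\varphi(y-g(X_1))]$. Then $\bar g=U/(p+\varphi)$ and $U(0)=0$, so

$$\bar g'(0)=\frac{\mathbb E\big[X_1g(X_1)e^{-g(X_1)^2/2\tau^2}\big]}{\tau^2\big(1+\mathbb Ee^{-g(X_1)^2/2\tau^2}\big)} .$$

The numerator tends to $C$ as $\tau\to\infty$, by dominated convergence. Fix $\tau$ so large that $C\bar g'(0)>0$.

We also need $R<q/2$. Let $R_1=\int U^2/p$, which is the variance of $\mathbb E_{p^{(1)}}[X_1\mid X_2]$. Since $C\ne0$, the function $U$ is not identically zero, and
$$R=\frac12\int \frac{U^2}{p+\varphi}<\frac{R_1}2 .$$
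Gaussians maximize entropy at a given variance. Applying this to $X_1$ given $X_2$, and to $X_2$, bounds the observational mutual information on both sides:
$$-\tfrac12\log(1-R_1)\le I(X_1;X_2)\le-\tfrac12\log(1-q).$$
Hence $R_1\le q$ and $R<q/2$.

Finally, $h=2\cosh\sqrt{\theta_{12}\theta_{21}}-2$. So $\kappa_{12}=B_t\theta_{21}$ and $\kappa_{21}=B_t\theta_{12}$, where $\gamma_t\le B_t\le B$ for a constant $B\geq 1$. Take $\lambda<\min\{q/2,\ r_\infty C\bar g'(0)\}$, and small enough for (a).

**Part (c).** Since $s^0_{12}<0$, we have $\dot\alpha_{12}\le-\lambda\sigma'(\alpha_{12})$, and so $\theta_{12}\to0$. Since $v_1\le1$,
$$\dot\alpha_{21}\ge\sigma'(\alpha_{21})\big[r_\infty C\bar g'(0)-\lambda-B\theta_{12}\big].$$
The bracket is eventually bounded below by a positive constant. Hence $\theta_{21}\to1$.

**Part (b).** Let $Q=(\alpha_{12}+e^{\alpha_{12}})-(\alpha_{21}+e^{\alpha_{21}})$. Because $(1+e^\alpha)\sigma'(\alpha)=\sigma(\alpha)$, the constraint terms cancel in its derivative:
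$$\dot Q=\theta_{12}(\Delta_{12}-\lambda)-\theta_{21}(\Delta_{21}-\lambda).$$

Put $\delta=q/2-\max(\lambda,R)>0$. When $Q\ge0$, we have $\theta_{12}\ge\theta_{21}$, and both $\Delta_{12}-\lambda$ and $\Delta_{12}-\Delta_{21}$ are at least $\delta$. Thus $\dot Q\ge\delta\theta_{12}$, and $Q$ stays nonnegative.

Whenever $\theta_{21}\le\delta/(2B)$, we have $\dot\alpha_{12}\ge\delta\sigma'(\alpha_{12})/2$. As $\theta_{21}\le\theta_{12}$, this keeps $\theta_{12}$ bounded away from zero. It follows that $Q\to\infty$.

Now fix any level $a$. For large $t$, the inequality $\alpha_{12}\le a$ forces $\theta_{21}\le\delta/(2B)$, and $\alpha_{12}$ then increases at a rate bounded below. Hence $\theta_{12}\to1$.

Since $\Delta_{21}<1$ and eventually $B_t\ge1$, we eventually have $\Delta_{21}-\lambda-\kappa_{21}\le-\lambda/2$. So $\theta_{21}\to0$. ∎

### A.6 Proof of Theorem 5

**Lemma 11.** *Given finitely many distinct points $u_n\in\mathbb R^d$, a one-hidden-layer leaky-ReLU network can take any prescribed values and gradients there, with no kink at any $u_n$. The width needed depends only on $d$ and the numbers of points and outputs.*

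*Proof.* Treat each output separately. Choose a basis $e_1,\dots,e_d$ such that each map $u\mapsto e_l\cdot u$ separates the points. Write the prescribed gradient at $u_n$ as $\sum_lc_{nl}e_l$.

Place two breakpoints between consecutive projections. This allows us to construct a continuous piecewise linear $F_l$ with slope $c_{nl}$ at $e_l\cdot u_n$. We give it the prescribed value there if $l=1$, and the value zero otherwise. Then $\sum_lF_l(e_l\cdot u)$ has the required values and gradients.

Both $t$ and $|t|$ are linear combinations of the activation at $t$ and at $-t$. So each $F_l$ is a network whose kinks can be placed away from the projections. ∎

Because all data values are nonzero, a masked input determines both its active set $S$ and $x_S$. At this input, prescribe the logits of network $e$ of node $j$ to be
$$z_y=\log\Pr(X_j=y\mid x_S,E_j=e).$$
Prescribe $\partial z_y/\partial u_i=0$, except when $i\in\pi_j^{\mathcal H}$ and $S=\pi_j^{\mathcal H}\setminus\{i\}$. In that case, prescribe
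$$\partial z_y/\partial u_i=B\,\mathbb E[X_i\mid X_j=y,x_S,E_j=e],$$
with $B>0$ chosen below.

Lemma 11 provides the weights $\phi_{\mathcal H}$. Each $J(M,\cdot)$ is smooth near $\phi_{\mathcal H}$ and maximal there. So the weights never move, and all on-slopes vanish.

For an edge outside $\mathcal H$, we have $s^0_{ij}=0$. Its logit decreases to $-\infty$.

For an edge of $\mathcal H$, suppose the active set of column $j$ is $S=\pi_j^{\mathcal H}\setminus\{i\}$. Differentiating the softmax gives
$$D_{ij}=KB\,X_i\big(\mathbb E[X_i\mid X_j,X_S,E_j]-\mathbb E[X_i\mid X_S,E_j]\big),$$
whose mean is $KB\nu_{ij}$. For any other active set, $D_{ij}=0$. Hence
$$s^0_{ij}=KB\nu_{ij}\,\Pi_{ij}(t),\qquad \Pi_{ij}=\prod_{l\in S}\theta_{lj}\prod_{l\notin S\cup\{i,j\}}(1-\theta_{lj}).$$

Bounded multipliers give a bound $\bar\kappa$ on all $\kappa_{ij}$. Choose $B$ so that $r_\infty KB\nu_{ij}\Pi_{ij}(0)\ge\lambda+\bar\kappa+1$ on every edge of $\mathcal H$.

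As long as all logits of $\mathcal H$ are at least their initial values, $\Pi_{ij}(t)\ge\Pi_{ij}(0)$, and so $\dot\alpha_{ij}\ge\sigma'(\alpha_{ij})>0$. The condition therefore persists, and these logits tend to $+\infty$. ∎

### A.7 Proof of Theorem 7

Let $H_n$ be the orthonormal Hermite polynomials for $\mathcal N(0,1)$. Put $c_n=\mathbb E[g(X_1)H_n(X_1)]$ and $g_P=\sum_{n\le P}c_nH_n$, so that $C=c_1$. Almost surely, $g$ is smooth and $g(X_1)$ has all moments. Assumption 2 therefore holds.

**Convergence of slopes.** The kernel equals $\mathbb E_\xi e^{\mathrm i\xi(x-y)}$ with $\xi\sim\mathcal N(0,\beta)$. Also, $\mathbb E[e^{\mathrm i\xi X_1}H_n(X_1)]=(\mathrm i\xi)^ne^{-\xi^2/2}/\sqrt{n!}$. Hence

$$\operatorname{Var}c_n=\frac{\mathbb E_\xi[\xi^{2n}e^{-\xi^2}]}{n!}=\frac{(2n-1)!!}{n!}\frac{\beta^n}{(1+2\beta)^{n+1/2}}\le\Big(\frac{2\beta}{1+2\beta}\Big)^n .$$

So $\sum\sqrt n\,|c_n|<\infty$ almost surely. We have $H_n'=\sqrt nH_{n-1}$, and Cramér's inequality states that $|H_n(x)|\le1.09\,e^{x^2/4}$. The Hermite series and its derivative therefore converge locally uniformly. In particular, $g_P'(0)\to g'(0)$.

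**The probability.** The pair $(C,g'(0))$ is centered Gaussian, with
$$\operatorname{Var}C=\beta(1+2\beta)^{-3/2},\qquad\operatorname{Var}g'(0)=\beta,$$
$$\operatorname{Cov}(C,g'(0))=\mathbb E[\beta X_1^2e^{-\beta X_1^2/2}]=\beta(1+\beta)^{-3/2}.$$
Two centered jointly Gaussian variables with correlation $\varrho$ have opposite signs with probability $\arccos(\varrho)/\pi$. This gives (6). From now on, fix $g$ in this event and take $P$ large enough that $Cg_P'(0)<0$.

**Part (a).** By Lemma 10, both wrong graphs have $\varepsilon\ge c$, with $c>0$ independent of $P$. For the true graph,
$$\varepsilon(\mathcal G^*)\le\mathbb E(g-g_P)^2(X_1)/(2\tau^2)\to0 .$$
So $\mathcal G^*$ is the unique maximizer when $\lambda<c/2$ and $P$ is large.

**Part (b).** The argument applies to any $\theta_{12}\in(0,1]$. If $w\ne0$, stationarity in the coefficients $a_n$ means that $\hat g$ minimizes the convex criterion (10) over polynomials of degree at most $P$.

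Odd monomials vanish at zero, so their normal equations read
$$\mathbb E[(g-\hat g)(X_1)X_1^n]=0\qquad\text{for odd }n\le P .$$
By the symmetry of $X_1$, the polynomials $\hat g$ and $g_P$ have the same odd part. Thus $\hat g'(0)=g_P'(0)$, and (5) gives $s^0_{12}<0$.

Write $A_1$ and $A_0$ for the two expectations in (10), so that $A_0\ge\operatorname{Var}X_2$. The candidate $u\mapsto\mathbb EX_2+Cu$ achieves the value $\operatorname{Var}X_2-\theta_{12}C^2$. Hence $\theta_{12}A_1+(1-\theta_{12})A_0<A_0$, that is, $A_1<A_0$. The interventional mean is constant at stationary weights and contributes no gain. So $\Delta_{12}=(A_0-A_1)/(2v)>0$.

**Part (c).** Suppose $(\phi_n,\theta_n)$ converges. The mean gradient $\mathbb E\nabla_\phi\ell$ is continuous in $(\phi,\theta)$, including at $\theta_{ij}\in\{0,1\}$. By Lemma 9, the accumulated gradient noise converges almost surely. Since $\sum\eta_n=\infty$, the limiting weights must be stationary.

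Suppose the limit of $\theta_{12}$ is positive. Then $r(\alpha_{12})$ stays bounded. Moreover, $s^0_{12}$ has a nonpositive limit: it is negative by (b) if the limiting $w$ is nonzero, and zero by (5) otherwise. So (3) holds, and Theorem 2(a) gives $\theta_{12}\to0$, a contradiction. ∎
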